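\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde P}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\pio}{\mathring{\pi}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\bonus}{\mathbf{bonus}}
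\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{A Short Proof of the Data-Dependent Regret Bounds\\ for Policy Optimization with Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the best-of-both-worlds guarantees of \citet{lty} for policy optimization in episodic tabular Markov decision processes with unknown transitions.
Their algorithm has first-order, second-order, and path-length regret bounds against adversarial losses, and polylogarithmic regret against stochastic ones.
We give a short, self-contained proof of these guarantees for the same algorithm with the same parameters, under both bandit and full-information feedback.
The main tool is a comparison lemma, obtained by stopping the trajectory when the learner and the comparator first disagree.
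It removes the hardest step of the original analysis, which bounds the Bellman residual of the estimator bias from above at every state-action pair.
All the guarantees then follow from one regret inequality.
In the bandit setting, the argument also reduces the additive term $H^{3/2}S^3A\log^2T$ to $HS^3A\log^2T$.
\end{abstract}

\section{Introduction}
We study the regret analysis of policy optimization in episodic tabular Markov decision processes (MDPs) with horizon $H$, $S$ states, $A$ actions, and an unknown transition kernel.
Such a method runs one online learner at each state and feeds it estimates of the $Q$-function.
With dilated exploration bonuses, it attains regret of order $\sqrt T$ over $T$ episodes of bandit feedback, up to logarithmic factors \citep{luo}.

Much smaller regret is possible on benign losses.
\citet{dwz} obtained polylogarithmic regret for stochastic losses while keeping the adversarial rate.
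For known transitions they also proved a first-order bound, to which \citet{ltyknown} added second-order and path-length bounds.
\citet{lty} then obtained all of these guarantees under unknown transitions, at the price of a variance term that accounts for learning the kernel.

The proof of this last result takes some forty lemmas, and its center is the bias of the $Q$-function estimator.
The regret caused by the bias equals $\ip{q^{\pi_t}-q^\pi,z_t}$, where $q^{\pi_t}$ and $q^\pi$ are the occupancy measures of the learner and the comparator, and $z_t\ge0$ is a Bellman residual.
The original proof passes to the weights $[q^{\pi_t}-q^\pi]_+$ and bounds $z_t$ from above at every state-action pair.
The residual involves a recursive bonus and a maximizing kernel that depends on the current trajectory, and the resulting bound splits into seven sums that are estimated separately.
This suggests the following question.
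\begin{center}
\emph{Can the same guarantees be proved without a pointwise upper bound on this residual?}
\end{center}

\begin{table}[t]
\centering\small
\caption{The main differences between the two proofs.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Lemmas of \citet{lty} & This work\\
\midrule
Upper bound on the residual of the bandit bias & G.8 & Avoided by Lemma~\ref{lem:compare}\\
Self-bounding of occupancy differences & D.13, D.14, D.17, D.18 & Avoided by Lemma~\ref{lem:compare}\\
Errors of conditional occupancy measures & D.8, D.9 & Not needed\\
Cumulative occupancy widths & D.7, G.5, G.6 & One pointwise bound, \eqref{eq:width}\\
Learning rates and number of virtual rounds & F.3, G.3, G.4 & One potential, Lemma~\ref{lem:rates}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions of this paper.}
We show that they can.
We prove Theorems~4.1 and~4.2 of \citet{lty} in full, with one additive term improved (Theorems~\ref{thm:full} and~\ref{thm:bandit}).

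The positive part $[q^{\pi_t}-q^\pi]_+$ is awkward because it is not a flow, so Bellman residuals do not telescope against it.
We replace it by a larger measure that is a flow: the learner's occupancy measure $\omega$ from its first disagreement with the comparator onward.
This gives a comparison principle (Lemma~\ref{lem:compare}).
If a function has nonnegative residual and lies below the $Q$-function of some $f$, then the regret it causes is at most $\ip{\omega,f}$.
For the bandit bias, both hypotheses can be read off from the definition of the bonus.
Moreover, $\omega$ is dominated by $q^{\pi_t}$, and its mass on each layer is at most the probability of a disagreement.
These two properties give the adversarial and the stochastic bound, respectively.

The rest of the proof also becomes shorter (Table~\ref{tab:comparison}).
Transition errors are bounded within a single episode in terms of one number $\eps_t$, by one perturbation lemma.
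The stability and the cost of the bandit exploration bonus are governed by a second number $\nm{b_t}$.
Apart from elementary inequalities, the only result we use without proof is Bernstein's inequality.
Appendix~\ref{app:related} records which ingredients come from earlier work.

\section{Preliminaries}
\paragraph{Episodic tabular MDPs.}
The state space $\calS$ has $S$ elements, split into layers $\calS_0=\{s_0\},\calS_1,\dots,\calS_{H-1}$.
A terminal layer $\calS_H=\{s_H\}$ is not counted in $\calS$.
The action set $\calA$ has $A$ elements, and the unknown kernel $P$ moves from each layer to the next.
We have $H\le S$ and, like \citet{lty}, assume $T\ge\max\{2,S,A\}$.

In episode $t$ the environment fixes $\ell_t:\calS\times\calA\to[0,1]$, and the learner follows a policy $\pi_t$ along a trajectory $(s_h,a_h)_{h<H}$.
Besides the trajectory, it sees all of $\ell_t$ (\emph{full information}) or only the values $\ell_t(s_h,a_h)$ (\emph{bandit feedback}).
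Let $q^\pi(s,a)$ and $q^\pi(s)$ be the probabilities that $\pi$ visits $(s,a)$ and $s$, and let $\ip{x,f}=\sum_{s,a}x(s,a)f(s,a)$.
The regret over $T$ episodes is $\Reg_T(\pi)=\E\sum_t\ip{q^{\pi_t}-q^\pi,\ell_t}$, and $\pio$ denotes a policy that maximizes it.

\paragraph{Additional notation.}
The symbol $\lesssim$ hides absolute constants, and $\E_t$ conditions on the past and on $\ell_t$.
The indicators of visiting $(s,a)$ and $s$ are $\I_t(s,a)$ and $\I_t(s)$.
When $t$ is fixed we often drop it, and we write $q=q^{\pi_t}$. The symbol $\pi$ without an index is reserved for the comparator.

Functions of the state are regarded as functions on $\calS\times\calA$, and products are pointwise.
For a function $X$ on $\calS\times\calA$ and a kernel $\tP$, put
\[
X(s)=\sum_a\pi_t(a|s)X(s,a),\qquad X(s_H)=0,\qquad (\tP X)(s,a)=\sum_{s'}\tP(s'|s,a)X(s').
\]
The $Q$-function of $f$ under $(\tP,\pi_t)$ is the solution of $Q^{\tP}f=f+\tP Q^{\tP}f$, and $Q=Q^P$.
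Thus $(Qf)(s)$ is the value function, $(Qf)(s_0)=\ip{q,f}$, and $X=Q(X-PX)$ for every $X$.
We call $X-PX$ the \emph{residual} of $X$.

\subsection{Confidence sets of the transition}
Let $n_t(s,a)$ count the earlier visits to $(s,a)$, and let $\hP_t$ be the empirical kernel, set to zero at unvisited pairs.
Put $\iota=\log(SAT^3)$, so that $3\log T\le\iota\le5\log T$, and put $\delta_t(s,a)=\sqrt{\iota/\max\{1,n_t(s,a)\}}$.
The confidence set $\calP_t$ consists of the layered kernels $\tP$ with
\begin{equation}\label{eq:conf}
|\tP(s'|s,a)-\hP_t(s'|s,a)|\le2\delta_t(s,a)\sqrt{\hP_t(s'|s,a)}+\tfrac{14}{3}\delta_t(s,a)^2\qquad\text{for all }s,a,s'.
\end{equation}
Define $\uQ f=\min_{\tP\in\calP_t}Q^{\tP}f$ and $\oQ f=\max_{\tP\in\calP_t}Q^{\tP}f$.
The rows of $\tP$ are constrained separately.
By backward induction, each extremum is therefore attained at all $(s,a)$ by one kernel, and
$\uQ f=f+\min_{\tP}\tP\uQ f$ and $\oQ f=f+\max_{\tP}\tP\oQ f$.

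Let $\overline q_t(s)$ and $\underline q_t(s)$ be the largest and smallest probabilities that $\pi_t$ visits $s$ under a kernel in $\calP_t$, and set
\[
u_t(s)=\overline q_t(s)+\frac1t\in\Bigl[\frac1t,2\Bigr],\qquad
\rho_t(s)=1-\frac{\underline q_t(s)}{u_t(s)}\in[0,1],\qquad
\nm{f}=\sum_su_t(s)f(s)\quad(f\ge0).
\]
Our $u_t$ is called $q_t$ by \citet{lty}.

\subsection{Regimes of environments}
In the \emph{adversarial regime}, $\ell_t$ may depend arbitrarily on the past.
In the \emph{stochastic regime with adversarial corruption}, there are underlying i.i.d.\ losses $\ell'_t$ with mean $\mu$, and the corruption level is
$\calC=\E\sum_{t,h}\max_{s\in\calS_h,a}|\ell_t(s,a)-\ell'_t(s,a)|$.
The optimal policy $\pi^\star$ for $\mu$ is assumed unique.
With $Q^\star$ its $Q$-function for $\mu$, the gaps are $\Delta(s,a)=Q^\star(s,a)-\min_{a'}Q^\star(s,a')$, and $\Delta_{\min}=\min_{s,\,a\ne\pi^\star(s)}\Delta(s,a)>0$.

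\subsection{Complexity measures}
The first-order, second-order, and path-length measures are
\begin{gather*}
L(\pi)=\E\sum_t\ip{q^\pi,\ell_t},\qquad
Q_\infty=\min_{\ell^\star\in[0,1]^{\calS\times\calA}}\E\sum_{t,h}\max_{s\in\calS_h,a}(\ell_t-\ell^\star)(s,a)^2,\\
V_1=\E\sum_{t<T}\sum_{s,a}|\ell_{t+1}(s,a)-\ell_t(s,a)|.
\end{gather*}
We write $\Lambda(\pi)=\min\{L(\pi),HT-L(\pi),Q_\infty,V_1\}$.
The transition-dependent measure, denoted $\E[Q^{\pi_{1:T}}_{\mathrm{trans}}(\ell)]$ by \citet{lty}, is
\[
\calQ=\E\sum_t\sigma_t(\ell_t),\qquad\text{where}\quad
\sigma_t(f)=\sum_{s,a}q^{\pi_t}(s,a)\Var_{s'\sim P(\cdot|s,a)}[(Qf)(s')].
\]

\section{Algorithm}\label{sec:alg}
This section restates Algorithm~1 of \citet{lty} in our notation.
The algorithm proceeds in rounds $t=1,\dots,N$.
Exactly $T$ of them are \emph{real} episodes.
The others are \emph{virtual}: nothing is played, $\ell_t=0$, and the counts and predictions are unchanged.
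The measures above refer to the sequence of real episodes.

\subsection{Common policy optimization template}
Start from $\eta_1=1/(12H^3)$ and $m_1=1/2$.
In round $t$, going backward over the layers, $\pi_t(\cdot|s)$ is chosen as the distribution $p$ that minimizes
\begin{equation}\label{eq:oftrl}
\sum_ap(a)\Bigl(\sum_{j<t}(\hQ_j-B_j)(s,a)+(\uQ m_t)(s,a)\Bigr)+\sum_a\frac{1}{\eta_t(s,a)}\log\frac1{p(a)}.
\end{equation}
Write $e_t=\ell_t-m_t$ for the prediction error.
After the round, the algorithm sets
\[
m_{t+1}=m_t+\tfrac14\I_te_t,\qquad
\frac1{\eta_{t+1}}=\frac{1+\alpha_t}{\eta_t},\qquad
B_t=b_t+\Bigl(1+\frac1H\Bigr)\max_{\tP\in\calP_t}\tP B_t,
\]
with $\hQ_t$, $\alpha_t\ge0$, and $b_t\ge0$ defined below.
Since $(1+1/H)^H\le3$, we have $b_t\le B_t\le3\oQ b_t$.

\subsection{Feedback-dependent $Q$-function estimator}
\paragraph{Full-information feedback.}
Every round is real, and
\begin{gather*}
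\hQ=\uQ\ell,\qquad \alpha=\frac{\eta^2\zeta}{\log T},\qquad b(s)=7\sum_a(\eta\zeta)(s,a),\\
\zeta(s,a)=\pi_t(a|s)(1-\pi_t(a|s))\sum_{a'}\pi_t(a'|s)(\uQ\ell-\uQ m)(s,a')^2 .
\end{gather*}

\paragraph{Bandit feedback.}
Let $\kappa=1/(50\sqrt{H^3S^3A})$ and $R=\max_{s,a}\eta(s,a)/u(s)$.
The round is real if $R\le\kappa$.
In that case, put $Z_h=\sum_{j\ge h}e(s_j,a_j)$ and $D_h=\sum_{j\ge h}|e(s_j,a_j)|$, and for $s\in\calS_h$ define
\begin{align*}
c(s,a)&=\rho(s)\frac{\I(s,a)D_h}{u(s)\pi_t(a|s)}+H\rho(s)^2, &
C&=c+\max_{\tP\in\calP_t}\tP(c+C),\\
\hQ(s,a)&=(\uQ m)(s,a)+\frac{\I(s,a)Z_h}{u(s)\pi_t(a|s)}-C(s,a),\\
\zeta(s,a)&=\bigl(\I(s,a)-\pi_t(a|s)\I(s)\bigr)^2Z_h^2, &
\alpha&=\frac{\eta^2\zeta}{u^2\log T}.
\end{align*}
The recursion for $C$ says exactly that $c+C=2\oQ c$.

If $R>\kappa$, the round is virtual.
Then $\hQ=\uQ m$ and $C=\zeta=0$, while $\alpha$ equals $1/(324H\log T)$ at one pair attaining $R$ and zero elsewhere.
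In both cases,
\[
b(s)=\sum_a\Bigl(6\log T\,\frac{\alpha}{\eta}+3\eta\pi_t^2C^2\Bigr)(s,a).
\]

\section{Main results}
\begin{thm}\label{thm:full}
Under full-information feedback, the algorithm of Section~\ref{sec:alg} satisfies, for every policy $\pi$,
\[
\Reg_T(\pi)\lesssim\sqrt{H^2SA\,\Lambda(\pi)\log T}+\sqrt{S^2A\,\calQ\log^2T}+(H^4+HS^2)A\log^2T.
\]
In the stochastic regime with adversarial corruption it also satisfies
\[
\Reg_T(\pi)\lesssim U+\sqrt{U\calC}+(H^4+HS^2)A\log^2T,\qquad U=\frac{H^2S^2A\log^2T}{\Delta_{\min}}.
\]
\end{thm}

\begin{thm}\label{thm:bandit}
Under bandit feedback, the algorithm of Section~\ref{sec:alg} satisfies, for every policy $\pi$,
\begin{align*}
\Reg_T(\pi)&\lesssim\sqrt{H^3S^2A\,\Lambda(\pi)\log^2T}+\sqrt{S^2A\,\calQ\log^2T}\\
&\qquad+\bigl(H^3S^2A+HS^3A+H^{3/2}S^{5/2}A^{3/2}\bigr)\log^2T.
\end{align*}
In the stochastic regime with adversarial corruption it also satisfies
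\[
\Reg_T(\pi)\lesssim U+\sqrt{U\calC}+\bigl(HS^3A+H^{3/2}S^{5/2}A^{3/2}\bigr)\log^2T,\qquad U=\frac{H^4S^2A\log^2T}{\Delta_{\min}}.
\]
\end{thm}

These are Theorems~4.1 and~4.2 of \citet{lty}, except that both of their bandit bounds have $H^{3/2}S^3A$ where ours have $HS^3A$.

\section{Proof overview}\label{sec:overview}
Fix a comparator $\pi$ and a deterministic policy $\pi^\star$, which is arbitrary in the adversarial regime.
Let $\operatorname{dev}(\pi')=\sum_s\sum_{a\ne\pi^\star(s)}q^{\pi'}(s,a)$ be the expected number of times that $\pi'$ departs from $\pi^\star$.
Each real round is summarized by
\[
v_t=\ip{q^{\pi_t},e_t^2},\qquad d_t=\operatorname{dev}(\pi_t)+\operatorname{dev}(\pi),\qquad \eps_t=S\ip{q^{\pi_t},\delta_t^2}.
\]
These measure the prediction error, the distance from $\pi^\star$, and the uncertainty about $P$.
Let $\calV=\E\sum_tv_t$ and $\calD=\E\sum_td_t$, where the sums run over real rounds.

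\begin{prop}\label{prop:master}
In either feedback setting,
\[
\Reg_T(\pi)\lesssim\sqrt{K\min\{\calV,H\calD\}}+\sqrt{S^2A\iota^2\min\{\calQ,H^2\calD\}}+J .
\]
With full information, $K=H^2SA\iota$ and $J=(H^4+HS^2)A\iota^2$.
With bandit feedback, $K=H^3S^2A\iota^2$ and $J=(HS^3A+H^{3/2}S^{5/2}A^{3/2})\iota^2$.
\end{prop}

The first entries of the minima give the adversarial bounds, and the second entries give the stochastic bounds (Appendix~\ref{app:regimes}).

In proving the proposition we may assume that $\pi(a|s)\ge T^{-3}$ everywhere.
Indeed, mixing $\pi$ with the uniform policy at rate $T^{-2}$ alters its trajectory with probability at most $H/T^2$.
This changes $\Reg_T(\pi)$ and $\calD$ by at most $H^2/T\le H$, and so changes both sides by $O(J)$.

The proof is organized around the linear functional
\[
\Gamma(X)=\sum_{s,a}q^\pi(s)\bigl(\pi_t(a|s)-\pi(a|s)\bigr)X(s,a).
\]
Every policy $\pi'$ satisfies $\ip{q^{\pi'},PX}=\sum_{s\ne s_0}q^{\pi'}(s)X(s)$.
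Applying this to $\pi$ and to $\pi_t$ gives the performance-difference identities
\begin{equation}\label{eq:pdl}
\Gamma(X)=X(s_0)-\ip{q^\pi,X-PX}=\ip{q-q^\pi,X-PX}.
\end{equation}
In particular, the regret of one round is $\Gamma(Q\ell)$.
The usual analysis of the update \eqref{eq:oftrl} (Lemma~\ref{lem:reduction}) leaves two terms per round,
\[
\bias_t=\Gamma(Q\ell-\hQ),\qquad \bonus_t=\Gamma(B)+\sum_sq^\pi(s)\Bigl(b(s)+\frac{B(s)}H\Bigr).
\]
The difficulty with the bias is that $\Gamma$ is not monotone, so an upper bound on $Q\ell-\hQ$ is of no direct use.
Lemma~\ref{lem:compare} shows that, on functions with nonnegative residual, $\Gamma$ is dominated by a monotone functional: evaluation at the first disagreement.
Appendices~\ref{app:full} and~\ref{app:bandit} use this to prove the proposition in the two settings.

\section{Conclusion}
The guarantees of \citet{lty} follow from a comparison at the first disagreement, a one-episode perturbation bound, and the standard log-barrier analysis.
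The comparison lemma makes no use of the regularizer or the confidence sets, so it may also help in analyzing other optimistic $Q$-function estimators.
We have not improved the leading terms, and their optimal dependence on $H$ and $S$ is not settled here.

\appendix

\section{Additional related work}\label{app:related}
\paragraph{Sources of the ingredients.}
The algorithm is due to \citet{lty}, as are the inequality $|\beta|\le\bar c$ and the nonnegativity of the residual in Lemma~\ref{lem:bias}.
Virtual rounds and the use of the sign of a residual come from \citet{dwz}.
The cancellation of the dilated bonus is from \citet{luo}, and the splicing of kernels behind \eqref{eq:splice} is also used by \citet{lty}.
Identity \eqref{eq:pdl} is a form of the lemma of \citet{kl}.

Coupling two policies until they disagree is a classical device \citep{kl,trpo}.
Stopping at the first suboptimal action appears in gap-dependent analyses of optimistic algorithms for stochastic MDPs \citep{dmmz,zzx}.
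Lemma~\ref{lem:compare} adapts these ideas to an arbitrary comparator and to the bias of a $Q$-function estimator.

Lemma~\ref{lem:perturb} is a one-episode version of the second-order expansions of \citet{jin20}, \citet[Corollary~D.3.11]{jin21}, and \citet[Lemma~D.5]{lty}, stated so that it covers value errors and occupancy widths together.
The total-variance argument \citep{azar}, the analysis of optimistic updates and the log-barrier \citep{rs,wl}, and self-bounding \citep{wl,zs} are standard.
The statement of Lemma~\ref{lem:predict} is from \citet{ltyknown}; see \citet{ito} for such predictors in bandits.

\paragraph{Other regret bounds for unknown transitions.}
\citet{lee} proved a first-order bound and \citet{jin21} a best-of-both-worlds bound, both by optimizing over occupancy measures.
More recent algorithms improve the worst-case rates \citep{lthorizon,ltminimax,scm}.
Those rates do not imply the data-dependent or gap-dependent bounds considered here, and we know of no earlier proof of these bounds other than that of \citet{lty}.

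\section{Auxiliary lemmas}\label{app:aux}
\subsection{The comparison lemma}
In this subsection the round is fixed, functions are deterministic, and $(s_h,a_h)_{h<H}$ is a trajectory drawn from $(P,\pi_t)$.

\begin{lem}[Comparison]\label{lem:compare}
There is a measure $\omega$ on $\calS\times\calA$, with $0\le\omega\le q$ and mass at most $d$ on each layer, such that for all functions $X$ and $f$,
\[
PX\le X\le Qf\quad\Longrightarrow\quad\Gamma(X)\le\ip{\omega,f}.
\]
\end{lem}
\begin{proof}
At each step draw an extra action $a'_h\sim\pi(\cdot|s_h)$, independently and without affecting the trajectory.
Let $\tau$ be the first step with $a_h\ne a'_h$, and let $\tau=H$ if there is none.
For $s\in\calS_h$ define
\[
\omega(s,a)=\Pr(s_h=s,\ a_h=a,\ \tau\le h)\le q(s,a).
\]
The probability of following a given path to $s_h$ without disagreement is its probability under $\pi$, multiplied by factors $\pi_t(a_j|s_j)\le1$. Hence
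\begin{equation}\label{eq:agree}
\Pr(s_h=s,\ a'_h=a,\ \tau\ge h)\le q^\pi(s,a),
\end{equation}
and in particular $q-\omega\le q^\pi$.

If $\tau<H$, then $a_\tau$ or $a'_\tau$ differs from $\pi^\star(s_\tau)$.
The first event has probability at most $\operatorname{dev}(\pi_t)$, and by \eqref{eq:agree} the second has probability at most $\operatorname{dev}(\pi)$.
So each layer has mass at most $\Pr(\tau<H)\le d$.

By the Markov property, $\ip{\omega,g}=\E[(Qg)(s_\tau,a_\tau);\tau<H]$ for every $g$.
Using \eqref{eq:pdl}, $X-PX\ge0$, and $q-q^\pi\le\omega$, we conclude that
\[
\Gamma(X)\le\ip{\omega,X-PX}=\E[X(s_\tau,a_\tau);\tau<H]\le\E[(Qf)(s_\tau,a_\tau);\tau<H]=\ip{\omega,f}.\qedhere
\]
\end{proof}

We also record three elementary bounds. For every $f$,
\begin{equation}\label{eq:moments}
\sigma(f)\le\E\Bigl(\sum_h|f(s_h,a_h)|\Bigr)^2\le H\ip{q,f^2},\qquad \ip{q,(Q|f|)^2}\le H^2\ip{q,f^2}.
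\end{equation}
For the first, reveal $a_0,s_1,a_1,\dots$ one at a time.
The differences $(Qf)(s_{h+1})-(PQf)(s_h,a_h)$ are among the orthogonal increments of the Doob martingale of $\sum_hf(s_h,a_h)$, and their second moments add up to $\sigma(f)$. Then apply Cauchy--Schwarz.
The second follows by Jensen's inequality on each layer.
Finally, $1-\sum_a\pi_t(a|s)^2\le2(1-\pi_t(\pi^\star(s)|s))$ gives
\begin{equation}\label{eq:spread}
\sum_{s,a}q(s)\pi_t(a|s)(1-\pi_t(a|s))\le2d.
\end{equation}

\subsection{Transition errors}
Call a round \emph{good} if $P\in\calP_t$, and \emph{bad} otherwise.
Whether a round is good, and whether it is real, are determined before it is played.
In a good round, $(1-\rho(s))u(s)\le q(s)\le u(s)$.

\begin{lem}\label{lem:conf}
The probability that some round is bad is at most $2S/T^2$.
Moreover, $\eps_t\ge1/t$ and $\E\sum_{t\text{ real}}\eps_t\lesssim S^2A\iota^2$.
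\end{lem}
\begin{proof}
Fix $(s,a,s')$ and $1\le n\le T$.
Let $p=P(s'|s,a)$, let $\hat p$ be its estimate from the first $n$ samples, and put $x=|\hat p-p|$ and $y=\iota/n$.
Bernstein's inequality states that $x\le\sqrt{2py}+2y/3$ with probability at least $1-2\exp(-\iota)$.
Since $\sqrt{2py}\le\sqrt{2\hat py}+x/4+2y$, this implies $x\le2\sqrt{\hat py}+14y/3$, which is \eqref{eq:conf}.
For $n=0$ the constraint is vacuous.
A union bound over at most $S^2AT$ cases proves the first claim.

The second claim follows from $n_t\le t$.
For the third, $\eps_t=S\,\E_t\ip{\I_t,\delta_t^2}$ in a real round, and $\sum_t\I_t(s,a)\delta_t(s,a)^2\le\iota(2+\log T)$ for each pair.
\end{proof}

For $s\in\calS_h$ let $k(s)=|\calS_{h+1}|$, so that $k$ sums to $S$ along every trajectory. Define
\[
\varphi(X)(s,a)=\min_{\theta\in\mathbb R}\sum_{s'}\sqrt{P(s'|s,a)}\,|X(s')-\theta|.
\]
This is subadditive in $X$, and Cauchy--Schwarz gives
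\begin{equation}\label{eq:phi}
\varphi(X)(s,a)^2\le k(s)\Var_{s'\sim P(\cdot|s,a)}[X(s')].
\end{equation}

\begin{lem}[Perturbation]\label{lem:perturb}
Consider a good round and $\tP\in\calP_t$.
Let $g\ge0$ satisfy $\sum_h\max_{s\in\calS_h,a}g(s,a)\le G$.
Let $W=Qg-Q^{\tP}g$, whose residual is $z=(P-\tP)Q^{\tP}g$.
Then, for every layer $h$ and every measure $0\le x\le q$,
\begin{align}
\sum_{s\in\calS_h,a}q(s,a)W(s,a)^2&\lesssim G^2\eps,\label{eq:crude}\\
\ip{x,|z|}&\lesssim\sqrt{\frac\eps S\ip{x,\varphi(Qg)^2}}+G\eps.\label{eq:fine}
\end{align}
\end{lem}
\begin{proof}
Applied to $P$, the constraint \eqref{eq:conf} gives $\sqrt{\hP}\lesssim\sqrt P+\delta$ entrywise.
Hence $|P-\tP|\lesssim\delta\sqrt P+\delta^2$.
The operator $P-\tP$ annihilates constants and $0\le Q^{\tP}g\le G$, so
\begin{equation}\label{eq:row}
|z|\lesssim\delta\,\varphi(Q^{\tP}g)+Gk\delta^2 .
\end{equation}
Together with \eqref{eq:phi} and $|z|\le G$, this gives $|z|\lesssim G\min\{1,\delta\sqrt k+k\delta^2\}\lesssim G\delta\sqrt k$.
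By Cauchy--Schwarz along a trajectory of $(P,\pi_t)$,
\[
\E\Bigl(\sum_j|z(s_j,a_j)|\Bigr)^2\lesssim G^2S\ip{q,\delta^2}=G^2\eps.
\]
Since $W=Qz$, Jensen's inequality yields \eqref{eq:crude}.

Next, \eqref{eq:phi} and \eqref{eq:crude} give
$\ip{q,\varphi(W)^2}\le\sum_h|\calS_{h+1}|\,\E[W(s_{h+1})^2]\lesssim SG^2\eps$.
Substitute $\varphi(Q^{\tP}g)\le\varphi(Qg)+\varphi(W)$ into \eqref{eq:row}, and use Cauchy--Schwarz with $\ip{x,\delta^2}\le\eps/S$ and $k\le S$:
\[
\ip{x,|z|}\lesssim\sqrt{\eps/S}\Bigl(\sqrt{\ip{x,\varphi(Qg)^2}}+\sqrt{SG^2\eps}\Bigr)+G\eps.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:width}
In a good round, every $g:\calS\times\calA\to[0,1]$ satisfies
\begin{equation}\label{eq:optimism}
\Gamma(Qg-\uQ g)\lesssim\sqrt{\eps\min\{\sigma(g),H^2d\}}+H\eps.
\end{equation}
Moreover, there are numbers $r(s)\in[0,1]$ with $\sum_sr(s)\le H$ such that
\begin{equation}\label{eq:width}
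u(s)\rho(s)\lesssim\sqrt{\eps\,q(s)r(s)}+\eps\quad\text{for all }s,\qquad\text{and}\qquad\nm{\rho^2}\lesssim S\eps.
\end{equation}
\end{lem}
\begin{proof}
Let $\tP$ attain $\uQ g$. Then $z\ge0$ in Lemma~\ref{lem:perturb}, because $P\in\calP_t$.
Lemma~\ref{lem:compare} gives $\Gamma(Qg-\uQ g)=\Gamma(Qz)\le\ip{\omega,z}$.
By \eqref{eq:phi} and the two properties of $\omega$, we have $\ip{\omega,\varphi(Qg)^2}\le S\min\{\sigma(g),H^2d\}$.
So \eqref{eq:fine} with $x=\omega$ and $G=H$ proves \eqref{eq:optimism}.

Now let $g$ be the indicator of a state $y$, so that $(Qg)(s)$ is the probability of visiting $y$ from $s$.
Let $r(y)=\frac1S\sum_s(Qg)(s)$ be the probability of visiting $y$ from a uniformly random starting state.
Then $r(y)\le1$ and $\sum_yr(y)\le H$.
Taking $\theta=0$ in $\varphi$ and using Cauchy--Schwarz, for $s\in\calS_h$ we get
\[
\varphi(Qg)(s,a)^2\le(PQg)(s,a)\sum_{s'\in\calS_{h+1}}(Qg)(s').
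\]
Since $\sum_{s\in\calS_h,a}q(s,a)(PQg)(s,a)\le q(y)$, summing over $h$ gives $\ip{q,\varphi(Qg)^2}\le Sq(y)r(y)$.
Replacing $P$ by any $\tP\in\calP_t$ changes the probability of visiting $y$ by $|W(s_0)|\le\ip{q,|z|}$.
Thus \eqref{eq:fine} with $x=q$ and $G=1$, together with $1/t\le\eps$, bounds $u\rho=\overline q-\underline q+1/t$ as claimed.
Multiplying this bound by $\rho(s)$ gives $u\rho^2\lesssim\sqrt{\eps\,u\rho^2}+\eps$, so $u\rho^2\lesssim\eps$ at each state.
\end{proof}

\subsection{Optimistic follow-the-regularized-leader}
\begin{lem}\label{lem:reduction}
Let $\pi\ge T^{-3}$.
Suppose that in each round there is a function $F$, differing from $\hQ-\uQ m$ by a function of the state, such that
\begin{equation}\label{eq:stable}
\eta\pi_t|F|\le\frac13,\qquad\eta\pi_tB\le\frac1{6H},\qquad
\sum_a\Bigl(3\log T\,\frac\alpha\eta+\frac32\eta\pi_t^2F^2\Bigr)(s,a)\le b(s).
\end{equation}
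Then $\Reg_T(\pi)\le36H^4A\log T+\E\sum_{t\le N}(\bias_t+\bonus_t)$.
Moreover, $\bonus_t\le2B(s_0)$ in good rounds, and $\bonus_t\le3H\max_sB(s)$ in all rounds.
\end{lem}
\begin{proof}
Fix $s$ and suppress it.
Put $p_t=\pi_t(\cdot|s)$ and $g_t=\hQ_t-B_t$, and let $\Phi_t(p)$ be the objective \eqref{eq:oftrl} without the term $\uQ m_t$.
For a positive distribution $p$, write $x_a=p(a)/p_t(a)$ and $y_{t,a}=\eta_t(a)p_t(a)(F_t-B_t)(a)\ge-1/2$.
The objective \eqref{eq:oftrl} at $p$ exceeds its value at the interior minimizer $p_t$ by the Bregman divergence $\sum_a(x_a-1-\log x_a)/\eta_t(a)$.
As the regularizer is nondecreasing in $t$,
\[
\Phi_{t+1}(p)-\Phi_t(p_t)-p_t\cdot g_t\ge\sum_a\frac{(1+y_{t,a})(x_a-1)-\log x_a}{\eta_t(a)}\ge-\sum_a\frac{y_{t,a}^2}{\eta_t(a)}.
\]
The last step minimizes over $x_a$ and uses $\log(1+y)-y\ge-y^2$ for $y\ge-1/2$.
Take $p=p_{t+1}$ for $t<N$ and $p=\pi(\cdot|s)$ for $t=N$, and sum. Since $\Phi_1\ge0$,
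\[
\sum_t(p_t-\pi(\cdot|s))\cdot g_t\le\sum_a\frac{3\log T}{\eta_{N+1}(a)}+\sum_{t,a}\frac{y_{t,a}^2}{\eta_t(a)}
\le36H^3A\log T+\sum_t\Bigl(b_t(s)+\frac{B_t(s)}H\Bigr).
\]
Here we used $1/\eta_{N+1}=12H^3+\sum_t\alpha_t/\eta_t$, the inequality $(F-B)^2\le\frac32F^2+3B^2$, and \eqref{eq:stable}.
Multiplying by $q^\pi(s)$ and summing over $s$ gives $\sum_t\Gamma(\hQ_t)\le36H^4A\log T+\sum_t\bonus_t$, which proves the regret bound.

In a good round, $B-PB\ge b+PB/H$. By \eqref{eq:pdl},
\[
\Gamma(B)\le B(s_0)-\sum_sq^\pi(s)b(s)-\frac1H\sum_{s\ne s_0}q^\pi(s)B(s),
\]
so $\bonus_t\le(1+1/H)B(s_0)$. The last claim follows from $0\le b\le B$.
\end{proof}

\section{Regret analysis for the full-information setting}\label{app:full}
\begin{proof}[Proof of Proposition~\ref{prop:master} with full information]
\emph{Stability.}
Put $X=\uQ\ell-\uQ m\in[-H,H]$ and $F(s,a)=X(s,a)-X(s)$. By Cauchy--Schwarz,
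\[
\pi_t(a|s)^2F(s,a)^2=\Bigl(\sum_{a'}\pi_t(a'|s)\bigl(\mathbf 1[a'=a]-\pi_t(a|s)\bigr)X(s,a')\Bigr)^2\le\zeta(s,a).
\]
Since $\sum_a\zeta(s,a)\le H^2$ and $\eta\le1/(12H^3)$, we have $\alpha\le1$, $b\le7/(12H)$, and $B\le3\oQ b\le2$.
Hence \eqref{eq:stable} holds and Lemma~\ref{lem:reduction} applies.

\emph{One good round.}
By \eqref{eq:moments}, $\sigma(b)\le H\ip{q,b^2}\le\ip{q,b}$.
So \eqref{eq:phi} and \eqref{eq:fine}, with $g=b$, $x=q$, and $G=1$, give
\[
\bonus_t\le6(\oQ b)(s_0)\lesssim\ip{q,b}+\sqrt{\eps\ip{q,b}}+\eps\lesssim\ip{q,b}+\eps.
\]
Adding \eqref{eq:optimism} with $g=\ell$ yields
\begin{equation}\label{eq:fullround}
\bias_t+\bonus_t\lesssim\ip{q,b}+\sqrt{\eps\min\{\sigma(\ell),H^2d\}}+H\eps.
\end{equation}
Also $X=Qe-(Q\ell-\uQ\ell)+(Qm-\uQ m)$, so $\ip{q,X^2}\lesssim H^2v+H^3\eps$ by \eqref{eq:moments} and \eqref{eq:crude}.
With \eqref{eq:spread}, this gives
\begin{equation}\label{eq:fullzeta}
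\sum_{s,a}q(s)\zeta(s,a)\le\min\{\ip{q,X^2},2H^2d\}\lesssim H^2\min\{v,d\}+H^3\eps.
\end{equation}
In a bad round, the left sides of \eqref{eq:fullround} and \eqref{eq:fullzeta} are $O(H^3)$.
By Lemma~\ref{lem:conf}, all bad rounds together add only $O(H^3)$ to their expected sums.

\emph{Summation.}
Fix $(s,a)$ and put $x_t=q^{\pi_t}(s)\zeta_t(s,a)$.
The update gives $\eta_{t+1}^{-2}\ge\eta_t^{-2}+2x_t/\log T$ and $\eta_t\le2\eta_{t+1}$.
Therefore
\[
\sum_t\eta_tx_t\lesssim\sqrt\iota\sum_{t:\,x_t>0}\frac{x_t}{\sqrt{x_1+\dots+x_t}}\le2\sqrt{\iota\sum_tx_t}.
\]
Summing over $(s,a)$ with Cauchy--Schwarz, and using \eqref{eq:fullzeta} and Lemma~\ref{lem:conf}, we get
\[
\E\sum_t\ip{q^{\pi_t},b_t}\lesssim\sqrt{SA\iota\bigl(H^2\min\{\calV,\calD\}+H^3S^2A\iota^2\bigr)}\le\sqrt{K\min\{\calV,\calD\}}+HS^2A\iota^2.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:conf}, the other two terms of \eqref{eq:fullround} have expected sum of order at most $\sqrt{S^2A\iota^2\min\{\calQ,H^2\calD\}}+HS^2A\iota^2$.
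\end{proof}

\section{Regret analysis for the bandit setting}\label{app:bandit}
\subsection{Auxiliary lemmas}
The bounds in this subsection hold on every history.
Fix a state $s$ and $\tP\in\calP_t$.
Use a kernel attaining $\overline q(s)$ on the layers before $s$, and $\tP$ from the layer of $s$ onward.
The resulting kernel lies in $\calP_t$.
So if $p$ is the probability of reaching $s'$ from $s$ under $\tP$, then $\overline q(s)p\le\overline q(s')$, and hence $u(s)p\le u(s')$.
Multiplying by $f(s')$ and summing over $s'$ gives
\begin{equation}\label{eq:splice}
u(s)(\oQ f)(s)\le\nm f\qquad\text{for all }f\ge0.
\end{equation}
In particular, $u(s)B(s)\le3\nm b$.

In a real round, use $C\le2\oQ c$ and apply \eqref{eq:splice} to the two summands of $c$ separately.
The first has norm $\sum_h\rho(s_h)D_h$. For the second, we also have $u(s)(\oQ\rho^2)(s)\le2H$. Thus
\begin{equation}\label{eq:C}
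u(s)C(s)\le2H\Bigl(\sum_h\rho(s_h)+\min\{2H,\nm{\rho^2}\}\Bigr)\le6H^2.
\end{equation}

\begin{lem}\label{lem:size}
In every round, $\nm b\le1/(18H\max\{R,\kappa\})$ and \eqref{eq:stable} holds.
\end{lem}
\begin{proof}
In a virtual round, $\nm b=1/(54HR)$ and $R>\kappa$.
In a real round, $\eta\le\kappa u$ gives
\begin{equation}\label{eq:b}
\nm b\le6\sum_{s,a}\frac{\eta\zeta}u+3\kappa\sum_s\bigl(u(s)C(s)\bigr)^2.
\end{equation}
By $\sum_{s,a}\zeta\le2H^3$ and \eqref{eq:C}, this is at most $120\kappa H^4S$.
That is at most $1/(18H\kappa)$, because $\kappa^{-2}\ge2500H^5S$.
In both cases,
\[
\eta(s,a)\pi_t(a|s)B(s,a)\le R\,u(s)B(s)\le3R\nm b\le\frac1{6H}.
\]
For the other two conditions, take $F=0$ in a virtual round. In a real round take
\[
F(s,a)=\Bigl(\frac{\I(s,a)}{\pi_t(a|s)}-\I(s)\Bigr)\frac{Z_h}{u(s)}-C(s,a)\qquad(s\in\calS_h).
\]
Then $\pi_t|F|\le\sqrt\zeta/u+\pi_tC$.
It follows that $\eta\pi_t|F|\le\kappa(H+6H^2)\le1/3$ and $\frac32\eta\pi_t^2F^2\le3(\alpha/\eta)\log T+3\eta\pi_t^2C^2$.
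\end{proof}

\begin{lem}\label{lem:rates}
Either $T\lesssim HSA\iota^2$, or the following hold on every history: $N\le2T$, there are $O(HSA\iota^2)$ virtual rounds, and
\begin{equation}\label{eq:rates}
\sum_{t,s,a}\frac{\eta_t\zeta_t}{u_t}\lesssim\iota\sqrt{SA\sum_{t,s,a}\zeta_t}.
\end{equation}
\end{lem}
\begin{proof}
In both kinds of rounds $\alpha_t\le1$, so $\alpha_t\le2\log(1+\alpha_t)$.
By Lemma~\ref{lem:size} and $u_t\ge1/t$, the increment $\alpha_t/\eta_t$ of $1/\eta_t$ is at most $b_t\le t/\kappa$.
Therefore, for every $n\le N$,
\begin{equation}\label{eq:potential}
\sum_{t\le n}\sum_{s,a}\alpha_t(s,a)\le2\sum_{s,a}\log\frac{\eta_1}{\eta_{n+1}(s,a)}\le2SA\log\Bigl(1+\frac{n^2}\kappa\Bigr).
\end{equation}
Each virtual round adds $1/(324H\log T)$ to the left side.
Since the right side is $o(n)$, the algorithm completes all $T$ episodes.
Among the first $\min\{N,2T\}$ rounds, the number of virtual ones is at most
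\[
n_0=648HSA\log T\,\log(1+4T^2/\kappa)\lesssim HSA\iota^2.
\]
If $n_0>T$, the first alternative holds.
Otherwise $N\le2T$, and \eqref{eq:potential} gives $\sum_{t,s,a}\alpha_t\lesssim SA\iota$.
Since $\eta\zeta/u=\sqrt{\alpha\zeta\log T}$, Cauchy--Schwarz proves \eqref{eq:rates}.
\end{proof}

\subsection{The bias}
Put $\beta(s,a)=(1-q(s)/u(s))(Qe)(s,a)$.
In a real round, the importance-weighted term of $\hQ$ has conditional mean $Qe-\beta$. Hence
\begin{equation}\label{eq:biassplit}
\E_t\bias_t=\Gamma(Qm-\uQ m)+\Gamma(\beta+\E_tC).
\end{equation}

\begin{lem}\label{lem:bias}
In a good real round,
\[
\E_t\bias_t\lesssim\sqrt{H^3\eps\min\{v,Hd\}}+\sqrt{\eps\min\{\sigma(\ell),H^2d\}}+HS\eps.
\]
\end{lem}
\begin{proof}
By \eqref{eq:moments}, $\sigma(m)\le2\sigma(\ell)+2Hv$, so
$\min\{\sigma(m),H^2d\}\le2\min\{\sigma(\ell),H^2d\}+2H\min\{v,Hd\}$.
Thus \eqref{eq:optimism} handles the first term of \eqref{eq:biassplit}.

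For the second term, let $X=\beta+\E_tC$ and $\bar c=\E_tc$. Then
\[
\bar c(s,a)=\rho(s)\frac{q(s)}{u(s)}(Q|e|)(s,a)+H\rho(s)^2.
\]
Since $1-\rho(s)\le q(s)/u(s)\le1$ and $Q|e|\le H$,
\begin{equation}\label{eq:cbar}
|\beta|\le\rho\,Q|e|\le\bar c\le\rho\,Q|e|+H\rho^2\le2H\rho.
\end{equation}

We check the two hypotheses of Lemma~\ref{lem:compare}.
First, $C\ge c+P(c+C)$ gives
\[
X-PX\ge(\bar c+\beta)+P(\bar c-\beta)\ge0.
\]
Second, write $\oQ c=Q(c+y)$, where $y=\oQ c-P\oQ c-c\ge0$. Then
\[
X\le\E_t(c+C)=2\E_t\oQ c=2Q(\bar c+\E_ty).
\]
The lemma, with $\omega\le q$, now gives $\Gamma(X)\le2\ip{\omega,\bar c}+2\E_t\ip{q,y}$.
The last term telescopes: for every realization of $c$,
\[
\ip{q,y}=(\oQ c)(s_0)-(Qc)(s_0)\le\sum_s\bigl(\overline q(s)-\underline q(s)\bigr)c(s)\le\nm{\rho c}.
\]
By \eqref{eq:cbar}, it follows that
\[
\Gamma(X)\le2\ip{\omega,\rho\,Q|e|}+6H\nm{\rho^2}.
\]

It remains to insert \eqref{eq:width}.
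It gives $\nm{\rho^2}\lesssim S\eps$, and $\rho(s)\lesssim\sqrt{\eps r(s)/q(s)}+\eps/q(s)$ wherever $q(s)>0$.
Using $\omega\le q$, $\sum_sr(s)\le H$, and Cauchy--Schwarz, we get
\[
\Gamma(X)\lesssim\sqrt{H\eps\ip{\omega,(Q|e|)^2}}+HS\eps.
\]
Finally, $\ip{\omega,(Q|e|)^2}$ is at most $H^2v$ by \eqref{eq:moments}, and at most $H^3d$ because $\omega$ has total mass at most $Hd$.
\end{proof}

\subsection{Common regret analysis}
\begin{proof}[Proof of Proposition~\ref{prop:master} with bandit feedback]
If $T\lesssim HSA\iota^2$, then $\Reg_T(\pi)\le HT\lesssim J$.
So assume the second alternative of Lemma~\ref{lem:rates}.
By Lemmas~\ref{lem:reduction} and~\ref{lem:size}, and since $H^4A\log T\le J$, it suffices to bound $\E\sum_t(\bias_t+\bonus_t)$.
Note that $H^3\le1/\kappa$ and $SA\iota^2/\kappa\lesssim J$.

\emph{Bad rounds.}
Since $u\ge1/t$, we have $\bonus_t\le9Ht\nm b\le t/\kappa$.
In a virtual round, $\bias_t=-\Gamma(\uQ m)\le H^2$.
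In a real round, $|\beta|\le Ht$ and $\Gamma(C)\le H\max_sC(s)\le6H^3t$, so \eqref{eq:biassplit} gives $\E_t\bias_t\lesssim H^3t$.
There are at most $2T$ rounds, so by Lemma~\ref{lem:conf} the expected total is $O(S/\kappa)=O(J)$.

\emph{Good virtual rounds.}
Since $u(s_0)\ge1$, every good round has $\bonus_t\le2B(s_0)\le6\nm b$.
A good virtual round therefore costs at most $H^2+1/(3H\kappa)\lesssim1/(H\kappa)$.
The total is $O(SA\iota^2/\kappa)=O(J)$.

\emph{Good real rounds.}
Squaring \eqref{eq:C} and using \eqref{eq:width} gives
\[
\E_t\bigl(u(s)C(s)\bigr)^2\le8H^3\Bigl(\E_t\sum_h\rho(s_h)^2+2\nm{\rho^2}\Bigr)\le24H^3\nm{\rho^2}\lesssim H^3S\eps.
\]
As $\kappa H^2S\le1$, the last term of \eqref{eq:b} has conditional mean $O(HS\eps)$.
With Lemma~\ref{lem:bias}, we obtain
\begin{equation}\label{eq:banditround}
\E_t[\bias_t+\bonus_t]\lesssim\E_t\sum_{s,a}\frac{\eta\zeta}u+\sqrt{H^3\eps\min\{v,Hd\}}+\sqrt{\eps\min\{\sigma(\ell),H^2d\}}+HS\eps.
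\end{equation}
In every real round, $\E_t\sum_{s,a}\zeta\le2H^2\min\{v,d\}$.
The bound with $v$ follows from $\sum_{s,a}\zeta\le2HD_0^2$ and \eqref{eq:moments}.
The bound with $d$ follows from $\E_t\zeta(s,a)\le H^2q(s)\pi_t(a|s)(1-\pi_t(a|s))$ and \eqref{eq:spread}.
By \eqref{eq:rates} and Jensen's inequality, the first term of \eqref{eq:banditround} thus has expected sum of order at most $\sqrt{H^2SA\iota^2\min\{\calV,\calD\}}\le\sqrt{K\min\{\calV,H\calD\}}$.
By Cauchy--Schwarz and $\E\sum_{t\text{ real}}\eps_t\lesssim S^2A\iota^2$, the other three terms sum to the three terms of the proposition.
\end{proof}

\section{Proof of Theorems~\ref{thm:full} and~\ref{thm:bandit}}\label{app:regimes}
\subsection{Proof for the adversarial regime}
\begin{lem}\label{lem:predict}
For every policy $\pi$,
\[
\calV\lesssim SA+\min\{L(\pi)+\Reg_T(\pi),\ HT-L(\pi)-\Reg_T(\pi),\ Q_\infty,\ V_1\}.
\]
\end{lem}
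\begin{proof}
We have $\calV=\E\sum_t\ip{\I_t,e_t^2}$.
Fix $(s,a)$, and let $x_i$ and $y_i$ be the loss and the prediction error at its $i$th visit.
The update of $m_t$ gives $y_{i+1}=\frac34y_i+(x_{i+1}-x_i)$.
By convexity, $y_{i+1}^2\le\frac34y_i^2+4(x_{i+1}-x_i)^2$. Since $|y_1|\le1/2$,
\[
\sum_iy_i^2\le1+16\sum_i(x_{i+1}-x_i)^2.
\]
The sum on the right is at most the total variation of the losses of $(s,a)$ over all episodes, which gives the bound with $V_1$.
It is also at most $4\sum_i(x_i-\ell^\star(s,a))^2$ for any fixed $\ell^\star$. Therefore
\[
\calV\le SA+64\,\E\sum_t\ip{q^{\pi_t},(\ell_t-\ell^\star)^2}.
\]
Take $\ell^\star=0$, $\ell^\star=1$, and the minimizer in $Q_\infty$.
For the first two choices, use $x^2\le x$ on $[0,1]$ and $\E\sum_t\ip{q^{\pi_t},\ell_t}=L(\pi)+\Reg_T(\pi)$.
\end{proof}

We may assume $\Reg_T(\pi)\ge0$, so that $\calV\lesssim\Lambda(\pi)+\Reg_T(\pi)+SA$.
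Insert this into Proposition~\ref{prop:master} and absorb $\sqrt{K\Reg_T(\pi)}$ by the AM--GM inequality. Since $SA\le K$,
\[
\Reg_T(\pi)\lesssim\sqrt{K\Lambda(\pi)}+\sqrt{S^2A\iota^2\calQ}+K+J.
\]
With full information, $K\le J$. This is the first bound of each theorem.\qed

\subsection{Proof for the stochastic regime with adversarial corruption}
It suffices to treat $\pi=\pio$. Let $\pi^\star$ be the optimal policy for $\mu$.
Identity \eqref{eq:pdl}, with $\pi^\star$ in the role of $\pi_t$, shows that every policy $\pi'$ satisfies
\[
\ip{q^{\pi'}-q^{\pi^\star},\mu}=\ip{q^{\pi'},\Delta}\ge\Delta_{\min}\operatorname{dev}(\pi').
\]
For policies that are chosen from the past, replacing $\mu$ by $\ell_t$ changes the expected cumulative loss by at most $\calC$. Hence
\[
\Delta_{\min}\calD\le\bigl(\Reg_T(\pi^\star)+2\calC\bigr)+\bigl(L(\pio)-L(\pi^\star)+2\calC\bigr)\le\Reg_T(\pio)+4\calC.
\]
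In both feedback settings, $HK+H^2S^2A\iota^2\lesssim U\Delta_{\min}$.
Proposition~\ref{prop:master} therefore gives
\[
\Reg_T(\pio)\lesssim\sqrt{U\bigl(\Reg_T(\pio)+4\calC\bigr)}+J.
\]
By the AM--GM inequality, $\Reg_T(\pio)\lesssim U+\sqrt{U\calC}+J$, which is the second bound of each theorem.\qed

\end{document}
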